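# Coherence-window limits of entanglement-assisted communication over noisy bosonic channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low power, pre-shared entanglement multiplies the capacity of a thermal-loss channel by an unbounded factor. We ask how long the receiver must stay coherent to collect this gain. We allow arbitrary entangled states, encoders and measurements, but require the receiver to measure everything it holds at least once every $M$ channel uses. For transmissivity $\kappa$ and noise $N_B>0$, the answer is governed by $\mu=\kappa M/N_B$. At high noise, the optimal gain in capacity per photon tends to $2$ as $\mu\to0$ and equals $\ln\mu-1+o(1)$ as $\mu\to\infty$. We find both limits at every positive noise level. In this model, a bounded window restores the square-root law of covert communication, and the full entanglement-assisted covert throughput over $n$ modes needs $M\ge n^{1/2-o(1)}$.

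## I. Introduction

Entanglement shared in advance can help a link that destroys all entanglement sent through it. On a thermal-loss channel, the ratio of the entanglement-assisted (EA) capacity $C_E$ to the unassisted capacity $C$ grows like $\ln(1/N_S)$ as the signal brightness $N_S$ vanishes [1,2]. The EA capacity per photon is therefore infinite [3], and $n$ modes can carry order $\sqrt n\ln n$ covert bits [4,5].

Shi, Zhang and Zhuang [4] showed that phase-modulated two-mode squeezed vacuum (TMSV) reaches $C_E$ at high noise. Their three receivers, however, gain at most a factor of two over $C$. One of them has since been built [6]. Later designs attain a logarithmic gain [7–9], but they process very long blocks of modes coherently. These works analyze particular devices, and leave open whether a better source or measurement could do without long blocks.

The closest converse results come from quantum illumination. The relative-entropy bound of De Palma and Borregaard [10] and the fidelity bound of Nair and Gu [11] allow arbitrary collective measurements. Sanz *et al.* [12] obtained a 3 dB limit for local strategies from the Fisher information. Shiraiwa and Kukita [13] bounded identical single-copy measurements when the phase is unknown. The last two results are leading-order expansions in the reflectivity. They do not bound the capacity per photon, which is sensitive to rare outcomes with large likelihood ratios. To our knowledge, no finite upper bound on the EA capacity per photon was known even for symbol-by-symbol detection.

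We study receivers that keep quantum information for at most one *window* of $M$ channel uses (Section III). Our contributions are 1) the sharp capacity per photon for short windows, with an explicit error term (Section IV A), 2) the capacity per photon for long windows, including its constant term (Section IV B), and 3) the leading-order throughput at low brightness and under a covertness constraint (Section IV C). The upper bounds are the new part. They are met by sources and receivers of known types (Section V). Section VI evaluates them for the parameters of Ref. [4].

## II. Overview

Bob sends one photon, spread over $M$ modes and entangled with an idler held by Alice. Alice tests whether a received photon matches her idler, as in Lloyd's illumination protocol [14]. Bob's photon passes this test about $\mu=\kappa M/N_B$ times more often than the background does. For $\mu\gg1$, each match is thus worth about $\ln\mu$ nats. For $\mu\ll1$, false matches dominate, and the logarithm disappears.

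We show that no multiphoton state improves on this picture. The proof writes the channel as an $su(1,1)$ lowering operation that acts only on the environment. Dim signals in short windows are controlled by a fourth moment of this operation. Dim signals in long windows are controlled by complex interpolation, a tool we take from Refs. [15–17]. Bright signals gain little from entanglement under any measurement. A fictitious photon-counting tap separates the dim and bright parts of an arbitrary signal.

## III. Noisy channels and windowed receivers: Definitions

Information is measured in nats. The channel $\mathcal L^{\kappa,N_B}$ has transmissivity $0<\kappa\le1$ and adds $N_B>0$ noise photons. Put

$$G=N_B+1,\qquad \eta=\frac{\kappa}{G},\qquad \mu=\frac{\kappa M}{N_B}.$$

The channel is a pure loss $\eta$ followed by a quantum-limited amplifier of gain $G$. Let $\tau_x$ be the thermal state of mean $x$, with entropy $g(x)=(x+1)\ln(x+1)-x\ln x$. The unassisted capacity is $C=g(N_B+\kappa N_S)-g(N_B)$ [18], so the unassisted capacity per photon is

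$$\mathcal C_0=\kappa\ln(1+1/N_B).$$

Note that $\mathcal C_0/\eta\to1$ as $N_B\to\infty$.

A *window-$M$ code* divides $n$ channel uses, in advance, into consecutive windows of at most $M$ uses. Each window has three steps.

1. Bob and Alice receive a fresh bipartite state of any dimension. It may depend on Alice's earlier outcomes, but not otherwise on the message.
2. Bob produces the signal modes by any operation on his share, the message and his own quantum memory.
3. Alice performs any measurement on the received modes and her share. She keeps only the outcome, which she may feed back to Bob.

Classical processing is unrestricted. The expected number of photons sent, for a uniform message, is at most $nN_S$. The model limits how long Alice stays coherent and places no limit on the size of her apparatus.

A *probe* is a state $\psi_{SI}$ of $M$ signal modes and an arbitrary idler. Write $N$ for its signal photon number and $E=\langle N\rangle$. Given a POVM $\{\Pi_z\}$ on the received modes $R$ and the idler $I$, let

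$$P(z)=\operatorname{tr}\Pi_z\,\mathcal L^{\otimes M}(\psi_{SI}),\qquad Q(z)=\operatorname{tr}\Pi_z\,(\tau_{N_B}^{\otimes M}\otimes\psi_I).$$

With $D(P\|Q)=\sum_zP(z)\ln[P(z)/Q(z)]$, define

$$\mathcal C_M=\sup\frac{D(P\|Q)}{E},\tag{1}$$

where the supremum runs over POVMs and probes with $0<E<\infty$. It is nondecreasing in $M$.

Verdú's argument [19] shows that $\mathcal C_M$ is the capacity per photon of window-$M$ codes. Let $W\in\mathcal W$ be the message and $Z_r$ the outcome of window $r$. Given the earlier outcomes, Alice's share has a marginal independent of $W$, so $Q$ is independent of $W$ too. Hence $I(W;Z_r|Z_1,\dots,Z_{r-1})\le\mathbb E\,D(P\|Q)$. For a code with error probability $P_e$, Fano's inequality gives

$$(1-P_e)\ln|\mathcal W|-\ln2\le\sum_{\rm windows}\mathbb E\,D(P\|Q)\le \mathcal C_M\,nN_S.\tag{2}$$

Conversely, Bob may send either his half of a fixed probe or the vacuum. This defines a classical channel with a free input, whose capacity per unit cost is $D(P\|Q)/E$ [19].

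By Stein's lemma, $\mathcal C_M$ is also the best false-alarm exponent per photon in quantum illumination with a repeated $M$-mode probe and measurement.

## IV. Optimal gain—dependence on the window

### A. Short windows

**Theorem 1.** *If $\mu\le10^{-3}$, then*

$$\max\{2\eta,\mathcal C_0\}\le\mathcal C_M\le\max\{2\eta,\mathcal C_0\}+6\eta\mu^{1/3}.\tag{3}$$

*The lower bound holds for every $M$.*

At high noise and $\mu\to0$, the gain is therefore exactly 3 dB, after optimizing over all sources, encodings and measurements. The two entries of the maximum cross at $N_B\approx0.255$. Below this noise level, short-window EA codes do no better per photon than unrestricted unassisted codes, in the same limit.

### B. Long windows

Put

$$h=\ln\mu+\frac{1-\eta}{\eta}\ln(1-\eta).$$

The second term lies in $(-1,0)$ and tends to $-1$ as $\eta\to0$.

**Theorem 2.** *Fix $b>0$. There is $\mu_0(b)$ such that, for all $\kappa\le1$, $N_B\ge b$ and $M$ with $\mu\ge\mu_0(b)$,*

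$$\eta h\le\mathcal C_M\le\eta\left[h+O_b(\mu^{-1/3}\ln\mu)\right].\tag{4}$$

*The implied constant depends only on $b$. The lower bound holds whenever $\mu\ge1$ and $M\ge2$.*

Monotonicity in $M$ and the bound $\mathcal C_M\ge2\eta$ cover the remaining values of $\mu$. Thus, for all $M$, all $\kappa\le1$ and all $N_B\ge b$,

$$\mathcal C_M=\eta\left[\ln(1+\mu)+O_b(1)\right].\tag{5}$$

At high noise, a large gain $A$ over $\mathcal C_0$ requires, and is attained with, a window $M\sim(N_B/\kappa)\,e^{A+1}$.

### C. Low brightness and covert communication

**Theorem 3.** *Fix $\kappa$ and $N_B>0$. Let $n\to\infty$ with $M\to\infty$, $N_S\to0$ and $nN_S\to\infty$. The largest number of nats that window-$M$ codes carry with vanishing error is*

$$(1+o(1))\,\eta\,nN_S\ln\min\{M,1/N_S\}.\tag{6}$$

*Binary phase modulation of TMSV attains it.*

For covert communication, take $\kappa<1$ and give the adversary only the other output of the channel's beam splitter. In the absence of a signal, this output is $\rho_0=\tau_{n_0}^{\otimes n}$ with $n_0=\kappa N_B/(1-\kappa)$. Require its state $\rho_1$ during transmission to obey $D(\rho_1\|\rho_0)\le\delta$, for a fixed $\delta>0$.

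Thermal states maximize entropy at fixed energy, so

$$D(\rho_1\|\rho_0)\ge nD(\tau_{n_0+(1-\kappa)N_S}\|\tau_{n_0}),$$

with equality for phase-modulated TMSV. As in Ref. [5], the largest allowed brightness is therefore $N_S\sim c/\sqrt n$, where $c=\sqrt{2\delta n_0(n_0+1)}/(1-\kappa)$.

For bounded $M$, Eqs. (2) and (5) allow only $O(\sqrt n)$ covert nats. For $M=\lceil n^\alpha\rceil$ with $\alpha>0$, Theorem 3 gives the optimum

$$(1+o(1))\min\{\alpha,\tfrac12\}\,\eta c\sqrt n\ln n.\tag{7}$$

More generally, the unrestricted throughput is reached exactly when $M\ge n^{1/2-o(1)}$.

The next section proves the lower bounds. The upper bounds of Theorems 1, 2 and 3 are proved in Appendices C, D and B, respectively.

## V. Receiver structures that meet the bounds

### A. Single-mode receivers

We use the correlation-to-displacement conversion of Ref. [9]. Send half of a TMSV of brightness $\nu$ with phase $\theta$, and heterodyne the received mode. The rescaled outcome $y$ is a standard complex Gaussian independent of $\theta$. The idler is left in a displaced thermal state with amplitude $\sqrt\xi\,e^{\mathrm i\theta}\bar y$ and noise $\nu-\xi$, where

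$$\xi=\frac{\kappa\nu(\nu+1)}{G+\kappa\nu}.\tag{8}$$

Homodyne the idler along this displacement. Under $P$ the mean is $2\sqrt\xi|y|$. Under $Q$ the outcome is a centered Gaussian of variance $2\nu+1$. Hence $D(P\|Q)\ge2\xi/(2\nu+1)$, and $\nu\to0$ gives $\mathcal C_1\ge2\eta$.

Alternatively, send a coherent pulse and count photons. The counts have entropy at most $g(N_B+\kappa E)$, so

$$D(P\|Q)\ge\mathcal C_0E+g(N_B)-g(N_B+\kappa E).$$

Letting $E\to\infty$ gives $\mathcal C_1\ge\mathcal C_0$.

### B. Single-photon matching

Take Lloyd's probe $M^{-1/2}\sum_i\hat a_i^\dagger|0\rangle\otimes|i\rangle$ [14], which has $E=1$. Let $\hat r_i$ be the received modes and $N_r$ their photon number. Alice projects onto the range of $V=\sum_i\hat r_i^\dagger\otimes|i\rangle$. Since $V^\dagger V=N_r+M$, the projector is $V(N_r+M)^{-1}V^\dagger$.

With probability $\eta$ the photon survives the loss, and its amplified state then lies in this range. So $P(\text{match})\ge\eta$. By Eq. (A2) below,

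$$Q(\text{match})=\frac1M\Big\langle\frac{N_r}{N_r+M-1}\Big\rangle=\frac{N_B}{GM}=\frac\eta\mu.$$

For $\mu\ge1$, the binary relative entropy is at least $\eta\ln\mu+(1-\eta)\ln(1-\eta)=\eta h$.

### C. Phase-modulated TMSV

We use the Hadamard receiver of Refs. [9,20], with parameters chosen to reach Eq. (6). Put $M_*=\min\{M,1/N_S\}$ and $M_0=\lceil\ln M_*\rceil$. Let $L$ be the largest power of two not exceeding $M_*/M_0^2$. A window consists of $L$ groups of $M_0$ TMSV pairs of brightness $N_S$, and there are $n_w=\lfloor n/(LM_0)\rfloor$ windows. With $x=\xi LM_0$,

$$x\to0,\qquad n_wx\sim\eta nN_S\to\infty,\qquad \ln L\sim\ln M_*.$$

Bob gives the groups the signs of one row of an $L\times L$ Hadamard matrix. Alice heterodynes the received modes. She passively combines the idlers of group $l$ into one mode of amplitude $\pm\sqrt\xi\,\varrho_l$, where $\varrho_l$ is the norm of that group's outcomes. She then applies the Hadamard interferometer and detects clicks at its $L$ ports.

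The port belonging to Bob's row has amplitude $a=\sqrt{\xi/L}\sum_l\varrho_l$, and $a^2/x\to1$ in probability. It clicks with probability at least

$$\mathbb E\big[1-e^{-a^2/(1+N_S)}\big]\ge(1-o(1))x.$$

All ports together hold at most $LN_S+x$ photons on average. A uniformly chosen port therefore clicks with probability at most $N_S+x/L$, which is eventually below $2x/L$.

Choose every row of every codeword independently and uniformly. Score a codeword by the number of windows in which its port clicks. By Chebyshev's inequality, there is a threshold $s=(1-o(1))n_wx$ that the true codeword reaches with probability tending to one. Any other codeword reaches it with probability at most

$$\big(2en_wx/(Ls)\big)^s\le(6/L)^s.$$

So $\lfloor(L/12)^s\rfloor$ messages can be decoded with vanishing error. This is the lower bound of Theorem 3.

## VI. Experimental implications

Reference [4] takes $\kappa=10^{-3}$, $N_B=10^4$ and $N_S=10^{-3}$. For these values $C\ge\eta N_S$ and $C_E/C\approx6.9$.

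Theorem 1 limits every window-1 code to a rate of $2.03\,C$. This class contains the parametric-amplifier and phase-conjugate receivers with any amount of repetition, because their total counts are sums of pairwise counts. Arbitrary joint processing of $10^4$ channel uses at a time still gives at most $2.6\,C$.

The crossover $\mu=1$ lies at $M=10^7$. For a single spatial mode, this is a coherence time of 10 μs at 1 THz bandwidth, or 10 ms at 1 GHz.

## VII. Conclusion

For receivers that are reset every $M$ channel uses, the EA capacity per photon of a thermal-loss channel is finite. At high noise it exceeds the unassisted value by 3 dB when $M\ll N_B/\kappa$, and by the factor $\ln(\kappa M/N_B)-1$ when $M\gg N_B/\kappa$. Long coherent blocks are thus necessary for a large gain.

We have determined the crossover near $\mu=1$ only up to the bounded term in Eq. (5), and the constants in Theorem 2 are not explicit. Overlapping windows and gradually decohering memories lie outside our model.

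## Appendix A: Dilation and photon-counting tap

In the appendices we allow any $0<\kappa<G$, with the channel defined as loss $\eta$ followed by gain $G$.

To prove a bound $D(P\|Q)\le\text{const}\cdot E$, it suffices to treat finite POVMs and probes with bounded $N$. Indeed, relative entropy is a supremum over finite partitions, and it is lower semicontinuous under truncation of the probe. All our bounds depend on the probe only through the law of $N$, so we may also purify the probe into $I$.

### 1. The channel as an operation on its environment

Let $\Omega$ consist of $M$ TMSV pairs of brightness $N_B$ on modes $\hat r_i,\hat f_i$, forming systems $R$ and $F$. Then $\hat f_i\Omega=\sqrt{N_B/G}\,\hat r_i^\dagger\Omega$.

The amplifier maps the vacuum to $\Omega$ and the $i$th creation operator to $\sqrt G\,\hat r_i^\dagger-\sqrt{N_B}\,\hat f_i$. On $\Omega$ this acts as $\hat f_i/\sqrt{N_B}$, and all these operators commute. Keep the labels $S,\hat a_i$ for the light lost before the amplifier. Checking on coherent states shows that the channel output is purified by

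$$\Psi=(1-\eta)^{N_a/2}e^{uK_-}\Phi,\qquad\Phi=\psi_{SI}\otimes\Omega_{RF},\tag{A1}$$

where $K_-=\sum_i\hat a_i\hat f_i$ and $u^2=\eta/N_B$. Here $N_a,N_f,N_r$ denote total photon numbers. Thus

$$P(z)=\|\Pi_z^{1/2}\Psi\|^2,\qquad Q(z)=\|\Pi_z^{1/2}\Phi\|^2,$$

and the operator in Eq. (A1) commutes with every $\Pi_z$.

The operator $T=N_r-N_f$ counts the photons that survive the loss. It equals $l$ on the term of $\Psi$ containing $K_-^l$. The usual statistics of loss and amplification hold in $\Psi$:

- The input photon number is $N=N_a+T$.
- Given $N$, the count $T$ is binomial with parameters $(N,\eta)$.
- Given $N$ and $T$, the count $N_f$ is a sum of $M+T$ independent geometric variables. Each has mean $N_B$, variance $N_BG$ and generating function $1/(G-N_Bx)$.

For a sum $\Sigma$ of $M\ge2$ such variables,

$$\mathbb E\,\frac1{M-1+\Sigma}=\int_0^1\frac{x^{M-2}\,dx}{(G-N_Bx)^M}=\frac1{G(M-1)}.\tag{A2}$$

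With $K_+=K_-^\dagger$ we have $[K_-,K_+]=N_a+N_f+M$. The Fock space of $SF$ therefore splits into orthogonal ladders. Each starts from a vector in $\ker K_-$ with definite $N_a=p$ and $N_f=q$. Its level $j$ has $N_a=p+j$ and $N_f=q+j$, and

$$K_-|j\rangle=\sqrt{j(m+j-1)}\,|j-1\rangle,\qquad m=M+p+q.\tag{A3}$$

We write $\hat j$ and $\hat m$ for the corresponding operators.

### 2. The tap

Factor the channel as $\mathcal L^{\kappa,N_B}=\mathcal L^{\kappa',N_B}\circ\mathcal L^{1-\epsilon,0}$ with $\kappa'=\kappa/(1-\epsilon)$. Primes refer to the channel $\mathcal L^{\kappa',N_B}$. Count the total number $k$ of photons removed by the first factor, and let $N'=N-k$. Given $N$, the count $k$ is binomial with parameters $(N,\epsilon)$.

Each value of $k$ leaves a probe for the primed channel, with energy $E_k$ and distributions $P_k,Q_k$. Since $P=\mathbb EP_k$ and $Q=\mathbb EQ_k$, joint convexity gives

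$$D(P\|Q)\le\mathbb E\,D(P_k\|Q_k),\qquad \eta'\,\mathbb EE_k=\eta E.\tag{A4}$$

## Appendix B: Bright probes

**Lemma 1.** *For every probe and POVM, and every $\nu_0>0$,*

$$D(P\|Q)\le\mathcal C_0E-M\ln(1-\eta),\tag{B1}$$

$$D(P\|Q)\le\eta E\Big[\ln\Big(1+\frac1{\nu_0}\Big)+3+\frac1{N_B}+\frac1{1-\eta}\Big]+\eta M\nu_0.\tag{B2}$$

*Proof.* We first repeat the extremality argument of Ref. [10], which also covers $\kappa>1$. Let $\nu=E/M>0$, and let $\mathcal L_c$ be complementary to $\mathcal L^{\otimes M}$. The quantum relative entropy bounds $D(P\|Q)$ and equals

$$S(\psi_S)-S(\mathcal L_c\psi_S)+Mg(N_B)+\mathcal C_0E.$$

Put $\omega=\tau_\nu^{\otimes M}$. The operator $\mathcal L_c^\dagger(\ln\mathcal L_c\omega)$ is a sum of identical phase-invariant quadratic terms, so it is affine in $N$. The data-processing inequality $D(\mathcal L_c\psi_S\|\mathcal L_c\omega)\le D(\psi_S\|\omega)$ then says that $\omega$ maximizes the entropy difference above. Hence $D(P\|Q)\le\mathcal C_0E+M\Delta$, where

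$$\Delta=g(\nu)-g(A_-)+g(N_B)-g(A_+).$$

The numbers $A_\pm$ are the thermal occupations of the TMSV output [4, Eq. (3)]. They equal $A_-=\nu-d$ and $A_+=N_B+\kappa\nu-d$, where $d$ is the smaller root of

$$d\,(\nu+\kappa\nu+G-d)=\kappa\nu(\nu+1).$$

Evaluating the left side at $\kappa\nu$ shows that $d\le\kappa\nu$. It follows that

$$A_+\ge N_B,\qquad d\le\eta\nu(\nu+1),\qquad A_-(A_++1)=\nu(G-\kappa).$$

Since $1/(x+1)\le g'(x)\le1/x$,

$$\Delta\le\ln\frac{\nu}{A_-}-\ln\frac{A_++1}{G}=-\ln(1-\eta).$$

This proves (B1).

Concavity of $g$ also gives $\Delta\le(d/\nu)g(\nu)\le\eta(1+\nu)g(\nu)$. For $\nu\le1$, use $\nu g(\nu)\le2\nu$ and the tangent bound $g(\nu)\le\nu_0+\nu\ln(1+1/\nu_0)$. For $\nu>1$, use $\Delta\le-\ln(1-\eta)\le\eta\nu/(1-\eta)$. Together with $\mathcal C_0\le\eta(1+1/N_B)$, these give (B2). ∎

*Upper bound of Theorem 3.* Sum (B2) over the windows, with $\nu_0=N_S$. The middle term of Eq. (2) is then at most $\eta nN_S[\ln(1/N_S)+O(1)]$. By Theorem 2, it is also at most $\eta nN_S[\ln M+O(1)]$. ∎

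## Appendix C: Short windows

**Lemma 2.** *Suppose $\gamma=\kappa/N_B<1$. For a probe with bounded $N$,*

$$D(P\|Q)\le2H+\tfrac23\sqrt{HY},$$

*where*

$$H=\eta(1+\eta)E,\qquad Y=\eta\big\langle N\,[(1-\gamma)^{-(M+5N-4)}-1]\big\rangle.$$

*Proof.* By Eq. (A1), $Q(z)=0$ implies $P(z)=0$. Let $\ell=\sqrt{P/Q}$ and $f(\ell)=\ell^2\ln\ell^2-\ell^2+1$, so that $D(P\|Q)=\sum Qf(\ell)$. Since $f''''<0$,

$$f(\ell)\le2(\ell-1)^2+\tfrac23(\ell-1)_+^3.$$

By Cauchy–Schwarz, it is enough to show $\sum Q(\ell-1)^2\le H$ and $\sum Q(\ell-1)_+^4\le Y$.

The first inequality is in essence the fidelity bound of Ref. [11]:

$$\sum Q(\ell-1)^2\le\|\Psi-\Phi\|^2=2-2\langle(1-\eta)^{N/2}\rangle\le2(1-\sqrt{1-\eta})E\le H.$$

For the second, put $B=e^{uK_-}-1$ and $\Phi_z=\Pi_z^{1/2}\Phi$. Equation (A1) gives $\sqrt{P(z)}\le\sqrt{Q(z)}+\|B\Phi_z\|$. Also $\|B\Phi_z\|^4\le Q(z)\|B^\dagger B\Phi_z\|^2$. Hence

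$$\sum Q(\ell-1)_+^4\le\|B^\dagger B\Phi\|^2.$$

The operator $B^\dagger B$ conserves $N_a-N_f+N_r$, which equals $N$ on $\Phi$. We may therefore compute this norm at fixed $N\ge1$.

Consider

$$\Gamma=\langle\Phi|e^{x_1K_+}e^{x_2K_-}e^{x_3K_+}e^{x_4K_-}|\Phi\rangle.$$

Put $d_1=1-x_2x_3$ and $d_2=1-Gx_2x_3$. The $su(1,1)$ reordering formula is

$$e^{x_2K_-}e^{x_3K_+}=e^{x_3K_+/d_1}\,d_1^{-(N_a+N_f+M)}\,e^{x_2K_-/d_1}.$$

By Appendix A, the vectors $K_-^l\Phi/l!$ are orthogonal, with squared norms $\binom NlN_B^l$. On the $l$th one, $N_a=N-l$ and $d_1^{-N_f}$ has mean $(d_1/d_2)^{M+l}$. Summing over $l$ gives

$$\begin{aligned}\Gamma&=d_2^{-M}\Big[\frac1{d_1}+\frac{N_B(x_1d_1+x_3)(x_4d_1+x_2)}{d_1d_2}\Big]^N\\&=d_2^{-(M+N)}\big[1+N_B(x_1x_2+x_3x_4+d_1x_1x_4)\big]^N.\end{aligned}$$

By Eq. (A3), the power series of $\Gamma$ has nonnegative coefficients. It converges for $0\le x_i\le u$, because $Gu^2=\gamma<1$. Taking the difference between $x_i=u$ and $x_i=0$ in all four variables yields

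$$\begin{aligned}\|B^\dagger B\Phi\|^2={}&(1-\gamma)^{-(M+N)}\big[(1+3\eta-\eta u^2)^N-2(1+\eta)^N+1\big]\\&-\big[2(1+2\eta)^N-3(1+\eta)^N+1\big].\end{aligned}$$

The second bracket equals $\sum_{l\ge1}\binom Nl\eta^l(2^{l+1}-3)$, which is at least $\eta N$. Since $3^l-2\le l\,4^{l-1}$, the first bracket is at most

$$\sum_{l\ge1}\binom Nl\eta^l(3^l-2)\le\eta N(1+4\eta)^{N-1}.$$

Finally, $\eta\le\gamma$ gives $1+4\eta\le(1-\gamma)^{-4}$. ∎

*Upper bound of Theorem 1.* Use the tap with $\epsilon=1/2$ and the threshold $k_*=M\mu^{-1/3}/2\ge5$. Note that $\eta\le\gamma\le\mu\le10^{-3}$.

For $k\ge k_*$, apply (B1). Markov's inequality gives $\Pr(k\ge k_*)\le E\mu^{1/3}/M$. The term $-M\ln(1-2\eta)$ thus contributes at most $2.01\,\eta E\mu^{1/3}$ to Eq. (A4).

For $k<k_*$, apply Lemma 2, and call its two quantities $H_k$ and $Y_k$. Put

$$\lambda=-\ln(1-2\gamma)\le2.01\mu/M,\qquad y(r)=e^{\lambda(M+1+5r)}-1.$$

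Given $N=r+1$, the identity $N'\binom Nk=N\binom rk$ gives

$$\mathbb E\big[N'y(N'-1)\mathbf 1_{k<k_*}\big]\le\frac N2\,y(r)\Pr\big[\mathrm{Bin}(r,\tfrac12)<k_*\big]\le\frac N2\,y(4k_*).$$

The last step is immediate for $r\le4k_*$. For larger $r$, Hoeffding's inequality bounds the probability by $e^{-r/8}$. The product $y(r)e^{-r/8}$ decreases there, since $y'/y\le5\lambda+1/r<1/8$.

Now $\lambda(M+1+20k_*)\le21\mu^{2/3}\le0.21$, so $y(4k_*)\le24\mu^{2/3}$. Therefore

$$\mathbb E[Y_k\mathbf 1_{k<k_*}]\le24\mu^{2/3}\eta E,\qquad\mathbb EH_k\le(1+2\mu)\eta E.$$

By Cauchy–Schwarz, the square-root terms contribute at most $3.3\,\eta E\mu^{1/3}$. The terms linear in $E_k$, from both ranges of $k$, sum to at most $[\max\{2\eta,\mathcal C_0\}+4\mu\eta]E$. Since $4\mu\le0.04\mu^{1/3}$, Eq. (3) follows. ∎

## Appendix D: Long windows

### 1. An interpolation inequality

We now use $D$ also for unnormalized weights, and write $|P|$ for total mass. Then $D(P\|Q)\ge|P|-|Q|$.

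Let $\beta(s)=\frac\pi2(1+\cosh\pi s)^{-1}$. This probability density has characteristic function $x/\sinh x$. The next lemma is a form of the interpolation argument of Refs. [15–17].

**Lemma 3.** *Let $\chi$ be a finite sum of eigenvectors of a self-adjoint operator $X$. For a finite POVM, put $P_\zeta(z)=\|\Pi_z^{1/2}e^{-\zeta X/2}\chi\|^2$. Then*

$$\int\beta(s)\,D(P_0\|P_{1+\mathrm is})\,ds\le\langle\chi|X|\chi\rangle.$$

*Proof.* The logarithm of the norm of a holomorphic vector function is subharmonic. So $\phi(\zeta)=D(P_0\|P_\zeta)$ is superharmonic and bounded below on the strip $0\le\operatorname{Re}\zeta\le1$. It therefore dominates the Poisson integral of its boundary values.

On the imaginary axis the masses of $P_0$ and $P_\zeta$ agree, so $\phi\ge0$ there. For $0<\vartheta<1$, we obtain

$$\phi(\vartheta)\ge\int\frac{\sin\pi\vartheta}{2(\cosh\pi s+\cos\pi\vartheta)}\,\phi(1+\mathrm is)\,ds.$$

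We have $\phi(0)=0$, and the derivative along the real axis is $\phi'(0)=\langle\chi|X|\chi\rangle$. Divide by $\vartheta$, let $\vartheta\to0$, and use Fatou's lemma. ∎

### 2. Dim probes

**Lemma 4.** *Let $N_B\ge b$, $\kappa\le2$ and $\eta<1$, and let $\mu$ be sufficiently large in terms of $b$. For a probe with bounded $N$,*

$$D(P\|Q)\le\eta E\big[h+O_b(\mu^{-1/2}\ln^2\mu)\big]+O_b(\ln\mu)\,\frac{\eta\langle N^2\rangle}{M}.$$

*Proof.* Note that $M\ge b\mu/2\ge2$. Let $\Psi^{(m)}$ and $\Phi^{(m)}$ be the components with $\hat m=m$, and let $P_m,Q_m$ be their outcome weights. The operator $\hat m$ commutes with $K_-$, $N_a$, $T$ and the POVM. The log-sum inequality gives $D(P\|Q)\le\sum_mD(P_m\|Q_m)$.

*Choice of $X$.* Put $t=1/\mu$ and

$$n_m=\max\{m,GM\},\qquad v^2=\frac{1-t}{n_m},\qquad\Lambda_m=\frac{u^2}{v^2}=\frac{\mu}{1-t}\cdot\frac{n_m}{GM}.$$

On the sector $\hat m=m$, define

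$$X=T\ln\Lambda_m+N_a\ln(1-\eta)+\hat j\ln(2/t).$$

The three operators commute and take finitely many values on $\Psi^{(m)}$. By Eq. (A1), the vector $e^{-(1+\mathrm is)X/2}\Psi^{(m)}$ equals $B_\theta\Phi^{(m)}$ up to a unitary on $SF$, where

$$B_\theta=(t/2)^{\hat j/2}\exp(ve^{-\mathrm i\theta}K_-),\qquad\theta=\tfrac s2\ln\Lambda_m.$$

Let $R_\theta$ be the outcome weights of $B_\theta\Phi^{(m)}$. Their total mass does not depend on $\theta$.

*Domination by $Q_m$.* A bar denotes the uniform average over $\theta$. By Eq. (A3), $\overline{B_\theta^\dagger B_\theta}$ is diagonal in the ladder basis. Its eigenvalue at level $J$ is

$$\sum_{l+j=J}\binom Jl\binom{m+j+l-1}{l}\Big(\frac{1-t}{n_m}\Big)^l\Big(\frac t2\Big)^j.\tag{D1}$$

The number $\binom{m+j+l-1}{l}n_m^{-l}$ is the coefficient of $x^l$ in $(1-x/n_m)^{-m}(1-x/n_m)^{-j}$. The coefficients of the first factor lie in $[0,1]$, because $m\le n_m$. Those of the second are nonnegative and sum to $(1-1/n_m)^{-j}\le2^j$. So this number is at most $2^j$, and (D1) is at most

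$$\sum_{l+j=J}\binom Jl(1-t)^lt^j=1.$$

Thus $\overline R(z)\le Q_m(z)$ for every $z$. Convexity and the bound $|R_\theta|\le|Q_m|$ now give

$$\overline{D(P_m\|R_\theta)}\ge D(P_m\|Q_m),\qquad D(P_m\|R_\theta)\ge|P_m|-|Q_m|.\tag{D2}$$

*Averaging over the phase.* When $s$ has density $\beta$, the density of $\theta$ modulo $2\pi$, relative to the uniform law, is

$$1+2\sum_{r\ge1}\frac{r\sigma}{\sinh r\sigma}\cos r\theta,\qquad\sigma=\tfrac12\ln\Lambda_m\ge\tfrac12\ln\mu.$$

It is at least $w=1-O(\mu^{-1/2}\ln\mu)$, uniformly in $m$ and $\theta$. Split this law into $w$ times the uniform law and a remainder of mass $1-w$. Lemma 3 and Eq. (D2) yield

$$\langle\Psi^{(m)}|X|\Psi^{(m)}\rangle\ge wD(P_m\|Q_m)+(1-w)(|P_m|-|Q_m|).$$

The last terms cancel when summed over $m$. With expectations taken in $\Psi$, we get

$$wD(P\|Q)\le\eta E\,[h-\ln(1-t)]+\Big\langle T\ln^+\frac{\hat m}{GM}\Big\rangle+\langle\hat j\rangle\ln(2\mu).\tag{D3}$$

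*The two error terms.* Since $\hat m\le M+N_a+N_f$ and $N_a+N_BT\le GN$,

$$\ln^+\frac{\hat m}{GM}\le\frac NM+\frac{|N_f-N_B(M+T)|}{GM}.$$

Given $N$ and $T$, the last fraction has mean at most $\sqrt{M+N}/M\le M^{-1/2}+N/M$. Hence

$$\Big\langle T\ln^+\frac{\hat m}{GM}\Big\rangle\le\frac{\eta E}{\sqrt M}+\frac{2\eta\langle N^2\rangle}{M}.\tag{D4}$$

On each ladder $m+j\ge M+N_f$, so Eq. (A3) implies $\hat j\le K_+(M+N_f)^{-1}K_-$. Equation (A1) gives $K_-\Psi=\sqrt{1-\eta}\,T\Psi/u$. Using Eq. (A2) and $\langle T^2\rangle\le\eta E+\eta^2\langle N^2\rangle$, we find

$$\langle\hat j\rangle\le\frac{N_B}{\eta}\Big\langle\frac{T^2}{M+N_f}\Big\rangle\le\frac{N_B\langle T^2\rangle}{\eta G(M-1)}\le\frac{2\eta E}{\mu}+\frac{2\eta\langle N^2\rangle}{M}.\tag{D5}$$

Insert (D4) and (D5) into (D3), and divide by $w$. ∎

### 3. Arbitrary probes

*Upper bound of Theorem 2.* Use the tap with $\epsilon=\mu^{-1/3}$ and the threshold $k_*=\epsilon^2M$. For large $\mu$ we have $\kappa'\le2$ and $\eta'\le1/(1+b/2)$, so $h'=h+O_b(\epsilon)$.

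For $k\ge k_*$, apply (B2) with $\nu_0=\epsilon^2$. Its bracket is $\frac23\ln\mu+O_b(1)$, which is below $h'$ for large $\mu$. Therefore

$$D(P_k\|Q_k)\le\eta'h'E_k+\eta'k.$$

The last term has mean $\eta'\epsilon E$.

For $k<k_*$, apply Lemma 4. The joint law of $(k,N')$ satisfies

$$\epsilon N'\Pr(k,N')=(1-\epsilon)(k+1)\Pr(k+1,N'-1).$$

Multiplying by $N'-1$ and summing over $N'\ge1$ and $k<k_*$ gives

$$\mathbb E[N'(N'-1)\mathbf 1_{k<k_*}]\le(k_*+1)E/\epsilon.$$

Since $M\ge b\mu$,

$$\frac{\mathbb E[N'^2\mathbf 1_{k<k_*}]}{M}\le\Big(\epsilon+\frac2{\epsilon M}\Big)E=O_b(\epsilon)E.$$

Adding the two ranges in Eq. (A4) gives $D(P\|Q)\le\eta E\,[h+O_b(\epsilon\ln\mu)]$. ∎
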